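# Timed Separators in Continuous Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondin and Esparza have shown that unreachability in continuous Petri nets has certificates that can be computed in polynomial time and checked in NC. We ask whether the same holds for the statement that a marking cannot be reached *within $n$ steps*. Here a step fires transitions concurrently, and all numbers, including $n$, are written in binary.

We show that the answer is positive up to an arbitrarily small relative slack in $n$. Given $\varepsilon>0$, one can, in time polynomial in the input size and $1/\varepsilon$, either (a) compute a certificate, checkable in NC, that $n$ steps do not suffice, or (b) establish that $(1+\varepsilon)n$ steps do. The net is arbitrary, and the target is reached exactly. Hence the minimal number of steps between two markings, which can be exponential, has a fully polynomial-time approximation scheme.

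We further show that the exact problem is EXPTIME-complete. So the slack cannot be removed from the algorithm, nor from the certificates unless NP = EXPTIME.

## 1. Introduction

Continuous Petri nets relax the firing rule of Petri nets by letting transitions fire by real amounts. Their reachability problem is P-complete [FH15], and negative answers come with good certificates. Blondin and Esparza [BE24] construct in polynomial time a *separator*, that is, an inductive invariant containing the source marking $m_{\rm src}$ but not the target $m_{\rm tgt}$, in a form that can be checked in NC.

Separators have nothing to say once the target is reachable, although it may be very far away. A transition that consumes $b$ tokens from a place and returns $b+1$ needs about $b\ln 2$ firings to double the marking, which is exponential in the size of the net. For a property with a deadline, such a delay is as good as unreachability. This raises a question: *can slowness be certified as efficiently as impossibility?*

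We measure time in *steps*. A step fires any combination of transitions whose joint consumption is available. Let $\operatorname{dist}(m_{\rm src},m_{\rm tgt})$ be the least number of steps from source to target. A lower bound on this distance also bounds the length of firing sequences, under both the continuous and the discrete semantics. The natural witness of $\operatorname{dist}>n$ is a *timed separator*: an invariant that may change with each step, like a sequence of interpolants in bounded model checking [McM03]. Farkas' lemma provides one made of $n+1$ half-spaces, but this is exponential in the size of $n$.

In this paper, we show that timed separators can be compressed exponentially, provided that $n$ is not too close to the distance.

**Theorem 1.1.** *There is an algorithm that takes a Petri net, rational markings $m_{\rm src},m_{\rm tgt}$, an integer $n\ge1$ in binary and a rational $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$, and does one of the following:*

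- *(a) it outputs a certificate describing a timed separator, which proves $\operatorname{dist}(m_{\rm src},m_{\rm tgt})>n$;*
- *(b) it correctly reports that $\operatorname{dist}(m_{\rm src},m_{\rm tgt})\le(1+\varepsilon)n$.*

*The certificates can be checked in NC.*

In particular, the distance can be approximated within a factor $1+\varepsilon$ in fully polynomial time. To our knowledge, no polynomial-time approximation within any polynomial factor was known. We also prove that deciding $\operatorname{dist}\le n$ exactly is EXPTIME-complete.

The closest algorithmic work is that of Fleischer and Skutella [FS07]. They approximate quickest flows by averaging a flow over windows of time and paying a factor $1+\varepsilon$ in the horizon, and we start from the same idea. In their setting, capacities are constants. In a Petri net, the capacity of a step is the current marking. It can grow or decay exponentially within a window, and a place with $2^{-n}$ tokens behaves very differently from an empty one. We therefore summarize each window by a family of geometrically weighted averages. From these we rebuild a run as a wave that travels through the windows. The summary involves constants with exponentially many bits, and we show that these can be replaced by conditions on supports.

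Our certificates follow the scheme of [BE24], which alternates linear exclusion arguments with siphons and traps. We use implications between supports as in [BH17]. Blondin, Flügel, Lasota and Pérez [BFLP] also summarize exponentially long objects by averaging, for nets with densely ordered data, where no deadline has to be met. They prove that iterating a linear relation is EXPTIME-complete, and our lower bound goes through that problem. Minimum-time control has been studied for timed continuous nets, with optimal controllers for subclasses such as structurally persistent nets [Wan13]. The continuous distance of [BHO21] is a different quantity, which sums the fired amounts.

Section 2 fixes notation and defines timed separators. Section 3 introduces the summaries, called sketches, and turns them into runs. Section 4 defines our certificates and derives timed separators from them. Sections 5 and 6 construct and check certificates, which proves Theorem 1.1. Section 7 treats the exact problem.

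## 2. Preliminaries

**Numbers and vectors.** We write $[a..b]$ for the integers from $a$ to $b$, and compare vectors componentwise. Input numbers are rationals in binary. We freely use Farkas' lemma, Carathéodory's theorem and polynomial-time linear programming [Sch86].

**Petri nets.** A (continuous) Petri net $\mathcal N$ has places $P$, transitions $T$, and matrices $F_-,F_+\in\mathbb N^{P\times T}$. We put $F=F_+-F_-$, and let $\Lambda\ge1$ bound the entries of $F_-$ and $F_+$. A *marking* is a vector of $\mathbb R_{\ge0}^P$.

A *step* from $m$ is a vector $x\in\mathbb R^T_{\ge0}$ with $F_-x\le m$. It leads to $m+Fx$. We write $m\Rightarrow^n m'$ if a *run* of $n$ steps leads from $m$ to $m'$. Since $x=0$ is a step, this also means "at most $n$ steps". The least such $n$, or $\infty$, is $\operatorname{dist}(m,m')$. The relation $\Rightarrow^n$ is closed under nonnegative linear combinations.

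A *firing sequence* is a run that uses one transition per step. Let $\operatorname{len}(m,m')$ be the length of a shortest one. Then
$$\operatorname{dist}\le\operatorname{len}\le\min(|T|,2|P|)\cdot\operatorname{dist}.\tag{1}$$
Indeed, the transitions of a step can be fired one after the other, and by Carathéodory's theorem at most $2|P|$ of them are needed to obtain the pair $(F_-x,F_+x)$.

**Siphons and traps.** Let $\mathcal N_U$ be the net restricted to $U\subseteq T$. In $\mathcal N_U$, let ${}^\bullet Q$ and $Q^\bullet$ be the transitions that produce in, and consume from, $Q\subseteq P$. The set $Q$ is a *siphon* if ${}^\bullet Q\subseteq Q^\bullet$, and a *trap* if $Q^\bullet\subseteq{}^\bullet Q$. We write $m(Q)=\sum_{p\in Q}m(p)$.

We call $U$ *firable* at $m$ if no siphon $Q$ of $\mathcal N_U$ has $Q^\bullet\neq\emptyset$ and $m(Q)=0$. It is *backward-firable* at $m$ if no trap $Q$ of $\mathcal N_U$ has ${}^\bullet Q\ne\emptyset$ and $m(Q)=0$.

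**Theorem 2.1** ([FH15]). *The marking $m_{\rm tgt}$ is reachable from $m_{\rm src}$ iff $m_{\rm tgt}=m_{\rm src}+FX$ for some $X\ge0$ whose support is firable at $m_{\rm src}$ and backward-firable at $m_{\rm tgt}$. This can be decided in polynomial time.*

### 2.1. Timed separators

Fix $\mathcal N$, $m_{\rm src}$ and $m_{\rm tgt}$, and write $\operatorname{dist}$ for $\operatorname{dist}(m_{\rm src},m_{\rm tgt})$.

**Definition 2.2.** A *timed separator* for horizon $n$ is a sequence $I_0,\dots,I_n$ of sets of markings such that $m_{\rm src}\in I_0$, every step from a marking of $I_i$ leads into $I_{i+1}$ for $i<n$, and $m_{\rm tgt}\notin I_n$.

Clearly, a timed separator for horizon $n$ proves $\operatorname{dist}>n$.

**Proposition 2.3.** *For $n\ge1$, we have $\operatorname{dist}>n$ iff there are $y_0\le y_1\le\dots\le y_n$ in $\mathbb Q^P$ with $F_-^{\mathsf T}y_i\le F_+^{\mathsf T}y_{i+1}$ for all $i<n$ and $y_0\cdot m_{\rm src}>y_n\cdot m_{\rm tgt}$. The sets $\{m: y_i\cdot m\ge y_0\cdot m_{\rm src}\}$ then form a timed separator.*

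*Proof.* A run is a nonnegative solution $(x_i,e_i)_{i<n}$ of the equations $m_{\rm src}=F_-x_0+e_0$, $F_+x_{i-1}+e_{i-1}=F_-x_i+e_i$ and $F_+x_{n-1}+e_{n-1}=m_{\rm tgt}$. The equivalence is Farkas' lemma for this system. The last claim follows from $y_i\cdot(F_-x+e)\le y_{i+1}\cdot(F_+x+e)$ for $x,e\ge0$. ∎

We call $y_0,\dots,y_n$ an *explicit certificate*. We will use it only when $n$ is small.

### 2.2. Two ways of building runs

The first lemma moves along a straight line, accelerating and then braking exponentially.

**Lemma 2.4.** *Let $u$ and $u'=u+F\zeta$ be markings, where $\zeta\ge0$, and let $c,h\ge1$ be integers. If $F_-\zeta$ is bounded by each of $h(u+u')$, $2^chu$ and $2^chu'$, then $u\Rightarrow^{2ch}u'$.*

*Proof.* For $s\in[0,1]$, we have
$$(1-s)u+su'\ \ge\ \max\big(\min(s,1-s),\,2^{-c}\big)\,F_-\zeta/h.$$
Cut $[0,1]$ into $2c$ intervals at the points $2^{-l}$ and $1-2^{-l}$, for $l\in[1..c]$. On an interval of length $\lambda$, the maximum above is at least $\lambda$. So the interval can be crossed by $h$ steps equal to $\lambda\zeta/h$. ∎

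The second lemma is a quantitative form of an argument of [FH15].

**Lemma 2.5.** *Let the nonzero entries of a marking $m$ be at least $1/D$, and let $U$ be firable at $m$. There is $\theta\ge0$, with support $U$ and entries at most $1/(2D)$, such that $m\Rightarrow^{|T|}m'$ for $m'=m+F\theta$, and $m'$ has at least $D^{-1}(2\Lambda)^{-|T|}$ tokens in each input and output place of $U$. If $U$ is instead backward-firable at $m$, the same holds with $m'=m-F\theta$ and $m'\Rightarrow^{|T|}m$.*

*Proof.* List $U$ greedily as $t_1,t_2,\dots$ so that each input place of $t_l$ is marked in $m$ or is an output of an earlier transition. If this got stuck, the places that are neither marked in $m$ nor outputs of listed transitions would form a siphon contradicting firability.

Fire $t_l$ by the amount $\theta_l=D^{-1}(2\Lambda)^{-l}$. Firing $t_{l+1}$ removes at most $\theta_l/2$ tokens from each place. By induction, after $l$ firings, every place marked so far holds at least $\theta_l$ tokens. For the backward case, exchange $F_-$ and $F_+$ and reverse the sequence. ∎

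**Corollary 2.6.** *If $\operatorname{dist}$ is finite, then it has polynomially many bits.*

*Proof.* Take $X$ as in Theorem 2.1. As a solution of a linear system with prescribed support, it can be chosen of polynomial size. Choose an integer $D$ of polynomial size such that the nonzero entries of $m_{\rm src},m_{\rm tgt},X,F_-X$ lie in $[1/D,D]$. Apply Lemma 2.5 at both ends, obtaining $\theta$ and $\theta'$. Then apply Lemma 2.4 to $X-\theta-\theta'$, with $c=1$ and $h=D^2(2\Lambda)^{|T|}$. ∎

## 3. An approximate characterization of bounded reachability

From now on, fix $n$ and $\varepsilon$. We may assume that $1/\varepsilon$ is an integer. "Polynomial" means polynomial in the input size and $1/\varepsilon$.

### 3.1. Windows and weights

Let
$$\delta=\frac{\varepsilon}{40},\quad g=\frac1{1-\delta},\quad K=\frac{5\lceil\log_2(n+1)\rceil}{\delta^2},\quad w=\Big\lceil\frac nK\Big\rceil+1,\quad \bar n=K(w-1)\ge n.$$
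We cut the horizon $\bar n$ into $K$ *windows*, each with $w-1$ steps and $w$ markings. Window $j\in[0..K-1]$ starts at time $j(w-1)$.

Define $\ell_0=0$ and $\ell_{k+1}=\min\big(w,\ \ell_k+\max(1,\lfloor\delta\ell_k\rfloor)\big)$, stopping at $\ell_G=w$. We have $\ell_1=1$, and each later increase except the last is by a factor of at least $1+\delta/2$. Hence $G\le1+(2/\delta)\lceil\log_2w\rceil$. Since $w\le n+1$,
$$2G+2\le\delta K.\tag{2}$$

Put $\ell_{-k}=\ell_k$. For $k\in[-G..G]$, let
$$\rho_k=\frac{\delta\ell_k}{w},\qquad q_k=\begin{cases}1+\rho_k&\text{if }k\le0,\\1-\rho_k&\text{if }k>0,\end{cases}\qquad \gamma_k=\begin{cases}\rho_k/(g^{\ell_k}-1)&\text{if }k\ne0,\\1/w&\text{if }k=0.\end{cases}$$
Let $\mu_k$ be the probability distribution on $[0..w-1]$ with $\mu_k(i)$ proportional to $q_k^{-i}$, and let $H_k(i)=\sum_{l>i}\mu_k(l)$. As $k$ increases, the weight of $\mu_k$ moves from the start of the window to its end.

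Finally, for $k\in[-G..G-1]$, let
$$d_k=|\ell_{k+1}-\ell_k|,\qquad c_k=\lceil2\delta d_k\rceil,\qquad h_k=\lceil w\min(1/d_k,2\delta)\rceil.$$
The following estimates are proved in the appendix.

**Lemma 3.1.** *Let $i\in[0..w-1]$ and $W=\lceil g^5w\rceil$.*

1. *If $k\le0$, then $\mu_k(i)\ge\rho_kH_k(i)+\gamma_k$. If $k>0$, then $\mu_k(i)\ge\rho_k(1-H_k(i))+\gamma_k$.*
2. *For $k<G$, the numbers $\mu_k(i)$ and $\mu_{k+1}(i)$ are within a factor $2^{c_k}$ of each other, and $0\le H_{k+1}(i)-H_k(i)\le h_k\max(\mu_k(i),\mu_{k+1}(i))$.*
3. *If $|k-k'|\le1$, then $\sum_{l=0}^{W-1}(1+\rho_{k'})^l\ge g^2/\gamma_k$.*

### 3.2. Sketches

We summarize a run of length $\bar n$ by the following unknowns, where $j$ ranges over windows and $k\in[-G..G]$:

- $a_j\in\mathbb R^P$, the marking at the start of window $j$, and $a_K$, the last marking;
- $X_j\in\mathbb R^T$, the sum of the steps of window $j$;
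- $u_{j,k}\in\mathbb R^P$, the average of its markings under $\mu_k$;
- $z_{j,k}\in\mathbb R^T$, the sum of its steps weighted by $H_k$.

They are tied by the equations
$$a_0=m_{\rm src},\qquad a_{j+1}=a_j+FX_j,\qquad u_{j,k}=a_j+Fz_{j,k}.\tag{3}$$
For $k<-G$, we let $z_{j,k}=0$ and $u_{j,k}=a_j$. For $k>G$, we let $z_{j,k}=X_j$ and $u_{j,k}=a_{j+1}$. We abbreviate
$$\zeta_{j,k}=z_{j,k+1}-z_{j,k},\qquad \sigma_{j,k}=\begin{cases}u_{j,k}-\rho_kF_-z_{j,k}&\text{if }k\le0,\\u_{j,k}-\rho_kF_-(X_j-z_{j,k})&\text{if }k>0.\end{cases}$$

The *basic forms* are the following linear forms in the unknowns:

- the coordinates of $a_0,\dots,a_K$, of $X_j$ and of $F_-X_j$;
- those of $u_{j,k}$ and $\sigma_{j,k}$, for $k\in[-G..G]$;
- those of $\zeta_{j,k}$ and $F_-\zeta_{j,k}$, for $k\in[-G-1..G]$;
- those of $h_k(u_{j,k}+u_{j,k+1})-F_-\zeta_{j,k}$, for $k\in[-G..G-1]$.

The *ratio constraints* are the coordinates of the following inequalities:

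- **(R1)** $F_-X_j\le\gamma_k^{-1}\sigma_{j,k}$, for $k\in[-G..G]$;
- **(R2)** $F_-\zeta_{j,k}\le2^{c_k}h_ku_{j,k}$ and $F_-\zeta_{j,k}\le2^{c_k}h_ku_{j,k+1}$, for $k\in[-G..G-1]$;
- **(R3)** $X_j\le\gamma_G^{-1}\zeta_{j,-G-1}$ and $X_j\le\gamma_G^{-1}\zeta_{j,G}$.

Each has the shape $v\le\kappa v'$, where $v,v'$ are basic forms and $\kappa\ge1$. There are polynomially many forms and constraints. All coefficients have polynomial size, except for the constants $\kappa$.

**Definition 3.2.** Let $D\ge2$. A *$D$-sketch* is a solution of (3) with $a_K=m_{\rm tgt}$ such that:

1. every basic form has its value in $\{0\}\cup[1/D,D]$;
2. $v\le g^2\kappa v'$ holds for every ratio constraint $v\le\kappa v'$;
3. the support of each $X_j$ is firable at $a_j$ and backward-firable at $a_{j+1}$.

Sections 4 and 5 will imply that a $D$-sketch exists whenever $\operatorname{dist}\le n$, for a suitable $D$ of polynomial size. We now prove an approximate converse.

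### 3.3. From sketches to runs

Let $\tau(D)=|T|+(2/\delta)\big\lceil\log_2\big(D^2(2\Lambda)^{|T|}\big)\big\rceil$.

**Theorem 3.3.** *If a $D$-sketch exists and $\delta w\ge\tau(D)$, then $\operatorname{dist}\le(1+\varepsilon)n$.*

The run we build passes through convex combinations of $m_{\rm src}$, $m_{\rm tgt}$ and one marking $u_{j,k}$ per window. The coefficients form a wave, which advances by one window every $W$ steps. A window under the rising front of the wave uses a negative $k$, and one under its tail uses a positive $k$. After each advance, all windows switch simultaneously from $k$ to $k+1$. We first show that switching is cheap.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.3, $\operatorname{dist}(u_{j,k},u_{j,k+1})\le24\delta w$ for every window $j$ and every $k\in\mathbb Z$.*

*Proof.* Let $k\in[-G..G-1]$. By the last family of basic forms, (R2) and $g^2\le2$, Lemma 2.4 applies with $h=h_k$ and $c=c_k+1$. We have $c_k+1\le3\max(1,2\delta d_k)$. Since $d_k\le w$ and $\delta w\ge1$, we also have $h_k\le4\delta w/\max(1,2\delta d_k)$. So $2ch\le24\delta w$.

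Let $k=-G-1$, and put $\zeta=\zeta_{j,k}=z_{j,-G}$. We have $0\le\zeta\le X_j$, so by (R3) these two vectors have the same support. Apply Lemma 2.5 at $a_j$, obtaining $\theta\le\zeta$ and $m'=a_j+F\theta$. Since $\sigma_{j,-G}\ge0$ and $\rho_{-G}=\delta$, and since the entries of $F_-\zeta$ are at most $D$, we get
$$F_-(\zeta-\theta)\le u_{j,-G}/\delta\qquad\text{and}\qquad F_-(\zeta-\theta)\le D^2(2\Lambda)^{|T|}\,m'.$$
Lemma 2.4 with $h=1/\delta$ leads from $m'$ to $u_{j,-G}$. In total, this takes at most $\tau(D)\le\delta w$ steps.

For $k=G$, use in the same way $\zeta=X_j-z_{j,G}$, the inequality $\sigma_{j,G}\ge0$, and the backward case of Lemma 2.5 at $a_{j+1}$. For all other $k$, the two markings are equal. ∎

*Proof of Theorem 3.3.* Let $\psi$ be the probability distribution on $\mathbb Z$ with support $[-GW..(G+2)W-1]$ such that, within the support,
$$\frac{\psi(i+1)}{\psi(i)}=\begin{cases}q_k&\text{if }k=\lfloor i/W\rfloor\le0,\\q_{k-1}&\text{if }k=\lfloor i/W\rfloor\ge1.\end{cases}$$
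For $s\in\mathbb Z$ and $k=\lfloor s/W\rfloor$, put
$$A(s)=\sum_{i=0}^{W-1}\psi(s+i),\qquad x_j(s)=\psi(s+W)\,z_{j,k}+\psi(s)\,(X_j-z_{j,k})\ \ge0.$$
We claim that
$$F_-x_j(s)\le A(s)\,u_{j,k}.\tag{4}$$

- *Case $|k|>G$.* Then $x_j(s)=0$.

- *Case $k\in[-G..0]$.* Let $k'=\min(k+1,0)$. The consecutive ratios of $\psi$ between $s$ and $s+W$ lie in $[1+\rho_{k'},1+\rho_k]$. Hence $0\le\psi(s+W)-\psi(s)\le\rho_kA(s)$, and $\psi(s)\le g^{-2}\gamma_kA(s)$ by Lemma 3.1(3). So
$$x_j(s)=\big(\psi(s+W)-\psi(s)\big)z_{j,k}+\psi(s)X_j\le A(s)\big(\rho_kz_{j,k}+g^{-2}\gamma_kX_j\big).$$
Now (4) follows from (R1), relaxed as in Definition 3.2.

- *Case $k\in[1..G]$.* The ratios lie in $[1-\rho_k,1-\rho_{k-1}]$. Hence $0\le\psi(s)-\psi(s+W)\le\rho_kA(s)$. Since $1/(1-\rho_{k-1})\ge1+\rho_{k-1}$, Lemma 3.1(3) gives $\psi(s+W)\le g^{-2}\gamma_kA(s)$. So
$$x_j(s)=\big(\psi(s)-\psi(s+W)\big)(X_j-z_{j,k})+\psi(s+W)X_j\le A(s)\big(\rho_k(X_j-z_{j,k})+g^{-2}\gamma_kX_j\big),$$
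and (R1) applies again.

For $s,k\in\mathbb Z$, define the convex combination
$$m(s,k)=\sum_{i\ge s+W}\psi(i)\,m_{\rm src}+\sum_{j=0}^{K-1}A(s-jW)\,u_{j,k-j}+\sum_{i<s-(K-1)W}\psi(i)\,m_{\rm tgt}.$$
Let $k=\lfloor s/W\rfloor$. By (4), $\sum_jx_j(s-jW)$ is a step from $m(s,k)$. By (3), its effect is
$$\sum_{j=0}^{K-1}\Big[\psi(s-jW+W)\,(u_{j,k-j}-a_j)+\psi(s-jW)\,(a_{j+1}-u_{j,k-j})\Big].$$
The terms in $a_1,\dots,a_{K-1}$ cancel, and what remains is $m(s+1,k)-m(s,k)$. Combining this with Lemma 3.4, applied to all windows at once, gives
$$m(kW,k)\ \Rightarrow^{W}\ m((k+1)W,k)\ \Rightarrow^{\lfloor24\delta w\rfloor}\ m((k+1)W,k+1).$$

The marking $m(kW,k)$ equals $m_{\rm src}$ for $k=-G-1$, and $m_{\rm tgt}$ for $k=K+G+1$. By (2),
$$\operatorname{dist}\le(K+2G+2)(W+24\delta w)\le g\,(g^5+25\delta)\,Kw.$$
Since $\delta w\ge2$, we have $Kw\le n+2K\le n+\delta Kw$, that is, $Kw\le gn$. Finally, $g^7+25\delta g^2\le1+35\delta\le1+\varepsilon$, because $\delta\le1/40$. ∎

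## 4. Refutations as certificates

Let $\mathcal V$ consist of the basic forms and of the form $\kappa v'-v$ for each ratio constraint. Our certificates show, one form at a time, that certain forms vanish on every run of length $\bar n$ from source to target. They end with a contradiction.

**Definition 4.1.** A *refutation* is a sequence of rounds $r=1,\dots,R$. Each round $r<R$ adds a new form $v_r\in\mathcal V$ to a set $Z_{r-1}$, giving $Z_r$. We put $Z_0=\emptyset$ and $Z_R=Z_{R-1}$. Each round is justified by one of the following rules.

- **Exclusion.** There are rationals $\lambda_v$, nonnegative for $v\notin Z_{r-1}$, a vector $y\in\mathbb Q^P$ and $\beta\le0$ such that
$$\sum_{v\in\mathcal V}\lambda_vv+y\cdot(a_K-m_{\rm tgt})=\beta\tag{5}$$
holds on all solutions of (3). If $r<R$, then $\lambda_{v_r}>0$.
- **Implication.** There is a ratio constraint $v_r\le\kappa v'$ with $v'\in Z_{r-1}$.
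- **Siphon.** For some window $j$, and $U=\{t:X_j(t)\notin Z_{r-1}\}$, there is a siphon $Q$ of $\mathcal N_U$ such that $a_j(p)\in Z_{r-1}$ for all $p\in Q$, and $v_r=X_j(t)$ with $t\in Q^\bullet$.
- **Trap.** For $j$ and $U$ as above, there is a trap $Q$ of $\mathcal N_U$ such that $a_{j+1}(p)\in Z_{r-1}$ for all $p\in Q$, and $v_r=X_j(t)$ with $t\in{}^\bullet Q$.

The last round must be an exclusion with $\beta<0$.

A refutation is written with $1/\varepsilon$ in unary, the list $\ell_0,\dots,\ell_G$, and the data of each round. A constant $\kappa$ is written out only if its form has a nonzero coefficient in some exclusion.

To obtain a timed separator, we split each form into contributions of single steps. A *move at time* $i\in[0..\bar n]$ is a marking $m$ together with a step $x$ from $m$, where $x=0$ if $i=\bar n$. Write $i_j=i-j(w-1)$. The *contributions* of the unknowns at time $i$ are as follows, and are zero in all other cases:

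- $a_j^i=m$ if $i_j=0$;
- $u_{j,k}^i=\mu_k(i_j)\,m$ if $i_j\in[0..w-1]$;
- $X_j^i=x$ and $z_{j,k}^i=H_k(i_j)\,x$ if $i_j\in[0..w-2]$.

By linearity, this defines a linear function $v^i(m,x)$ for every form $v$.

**Lemma 4.2.**

1. *Every $v\in\mathcal V$ satisfies $v^i(m,x)\ge0$ on every move at time $i$.*
2. *Let $x_0,\dots,x_{\bar n-1}\in\mathbb R^T$ be arbitrary, let $x_{\bar n}=0$, and let $m_i=m_{\rm src}+F\sum_{l<i}x_l$. Assigning to each unknown the sum over $i$ of its contributions at $(m_i,x_i)$ gives a solution of (3), with $a_K=m_{\bar n}$.*

*Proof.* (1) We use $m\ge F_-x$ and $x\ge0$. Lemma 3.1(1) gives $\sigma^i_{j,k}\ge\gamma_kF_-X_j^i\ge0$, which covers $\sigma_{j,k}$ and (R1). Lemma 3.1(2) covers $\zeta_{j,k}$ and $F_-\zeta_{j,k}$ for $k\in[-G..G-1]$, the last family of basic forms, and (R2). For (R3), note that for $l\le w-2$ we have $H_{-G}(l)\ge\mu_{-G}(w-1)\ge\gamma_G$ and $1-H_G(l)\ge\mu_G(0)\ge\gamma_G$. The remaining forms are immediate.

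(2) Number the markings and steps of a window from $0$. Exchanging sums gives $\sum_i\mu_k(i)m_i=m_0+F\sum_lH_k(l)x_l$. The other equations are clear. ∎

**Theorem 4.3.** *A refutation with $R$ rounds describes a timed separator for horizon $\bar n$, of the form*
$$I_i=\{m:(f_1(m,i),\dots,f_R(m,i))\ge_{\rm lex}0\},$$
*where each $f_r$ is affine in $m$. In particular, it proves $\operatorname{dist}>n$.*

*Proof.* We define $f_r(m,i)$ for $i\in[0..\bar n+1]$. Call a move at time $i$ *$r$-clean* if $v^i(m,x)=0$ for all $v\in Z_r$. We ensure the following property, where $m'=m+Fx$.

> $(*)$ Suppose that the move is $(r-1)$-clean and $f_r(m,i)\ge0$. Then $f_r(m',i+1)\ge0$. If moreover $f_r(m',i+1)=0$, then $f_r(m,i)=0$ and the move is $r$-clean.

*Exclusion.* Write $\sum_v\lambda_vv^i(m,x)=b_i\cdot m+b'_i\cdot x$, and put
$$y_i=-y-\sum_{l=i}^{\bar n}b_l,\qquad f_r(m,i)=y_i\cdot m-y_0\cdot m_{\rm src}.$$
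By Lemma 4.2(2), equation (5) becomes an identity in $x_0,\dots,x_{\bar n-1}$. Its coefficient of $x_i$ gives $b_i'=F^{\mathsf T}y_{i+1}$ for $i<\bar n$. Its constant term gives $f_r(m_{\rm tgt},\bar n+1)=\beta$. So every move satisfies
$$f_r(m',i+1)-f_r(m,i)=\sum_v\lambda_vv^i(m,x).$$
On an $(r-1)$-clean move, all terms of this sum are nonnegative by Lemma 4.2(1). This gives $(*)$.

*Implication.* Put $f_r=0$. By Lemma 4.2(1), an $(r-1)$-clean move has $0\le v_r^i\le\kappa (v')^i=0$.

*Siphon.* Put $f_r(m,i)=-m(Q)$ if $i_j\in[1..w-1]$, and $0$ otherwise. The hypothesis of $(*)$ forces $f_r(m,i)=0$. If $i_j\notin[0..w-2]$, then $f_r(m',i+1)=v_r^i=0$. Otherwise $m(Q)=0$, by cleanness if $i_j=0$ and by $f_r(m,i)=0$ if not. By cleanness, $x$ uses only transitions of $U$. It uses none of $Q^\bullet$, hence none of ${}^\bullet Q$. So $m'(Q)=0$ and $v_r^i=0$.

*Trap.* Put $f_r(m,i)=m(Q)$ if $i_j\in[1..w-1]$, and $0$ otherwise. If $i_j\notin[0..w-2]$, then $f_r(m',i+1)=v_r^i=0$. Also $f_r(m,i)=0$, by cleanness if $i_j=w-1$ and by definition if not. Now let $i_j\in[0..w-2]$, so that $x$ uses only transitions of $U$, and suppose $m'(Q)=0$. Since $m'\ge F_+x$, the step uses no transition of ${}^\bullet Q$, hence none of $Q^\bullet$. So $m(Q)=0$ and $v_r^i=0$.

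Consider now a move from $m\in I_i$. By $(*)$ and induction on $r$, if $f_1,\dots,f_{r-1}$ vanish at $(m',i+1)$, then they vanish at $(m,i)$ and the move is $(r-1)$-clean. In that case $f_r(m,i)\ge0$, and so $f_r(m',i+1)\ge0$. This proves $m'\in I_{i+1}$.

All $f_r$ vanish at $(m_{\rm src},0)$, so $m_{\rm src}\in I_0$. At $(m_{\rm tgt},\bar n+1)$ they are all nonpositive, and $f_R$ is negative. So $m_{\rm tgt}\notin I_{\bar n+1}$. The moves at time $\bar n$ show that $I_{\bar n}\subseteq I_{\bar n+1}$, and hence $m_{\rm tgt}\notin I_{\bar n}$. ∎

Within a window, the vectors $y_i$ are affine combinations of the functions $H_k$. The refutation gives them in closed form, and they never need to be evaluated.

## 5. Constructing refutations

The constants $\kappa$ may have exponentially many bits, so they cannot all appear in a linear program. The next lemma shows that, beyond a threshold of polynomial size, $v\le\kappa v'$ says little more than "$v'=0$ implies $v=0$". It is in the spirit of the coefficient reduction of Frank and Tardos [FT87].

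**Lemma 5.1.** *Let $C=\{\xi\in\mathbb R^M_{\ge0}:B\xi=0\}$, where $B$ is an integer matrix whose subdeterminants are at most $\Delta\ge1$ in absolute value. Let $D=(M\Delta/\delta)^M$. For every $\xi\in C$, there is $\xi'\in C$ with the same support such that, for all $i,j$ in the support,*
$$\xi'_i/\xi'_j\le\min\big(D,\ g^2\max(1,\xi_i/\xi_j)\big).$$

*Proof.* By Carathéodory's theorem and Cramer's rule, $\xi=\sum_l\alpha_le_l$ for at most $M$ integer vectors $e_l\in C$ with entries at most $\Delta$, where $\alpha_1\ge\alpha_2\ge\dots>0$. Let $\eta=\delta/(M\Delta)$. Define
$$\alpha'_1=\alpha_1,\qquad\alpha'_{l+1}/\alpha'_l=\max(\alpha_{l+1}/\alpha_l,\ \eta),\qquad\xi'=\sum_l\alpha'_le_l.$$
Then $\xi'\in C$ has the same support as $\xi$, and $\xi'_i/\xi'_j\le M\Delta\,\eta^{1-M}\le D$.

Cut the indices into blocks wherever $\alpha_{l+1}<\eta\alpha_l$. On block $b$, the quotient $\alpha'_l/\alpha_l$ is a constant $\pi_b$, which increases with $b$. Let $b(i)$ be the first block that contributes to coordinate $i$. Its contribution is at least its smallest coefficient. All later blocks together contribute, to any coordinate, at most $M\Delta\eta=\delta$ times that coefficient. This holds for both $\xi$ and $\xi'$. Since $1+\delta\le g$, we get
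$$\pi_{b(i)}\,\xi_i/g\ \le\ \xi'_i\ \le\ g\,\pi_{b(i)}\,\xi_i.$$
If $b(i)\le b(j)$, this gives $\xi'_i/\xi'_j\le g^2\xi_i/\xi_j$. If $b(i)>b(j)$, then $\xi'_i\le\delta\xi'_j$. ∎

We apply the lemma to vectors with one coordinate per basic form, and one more coordinate $\xi_0$. The basic forms determine the unknowns, since $z_{j,k}=\sum_{l<k}\zeta_{j,l}$. Let $B\xi=0$ express the definitions of the basic forms, equations (3) and $a_K=m_{\rm tgt}$, with the two given markings multiplied by $\xi_0$ and with denominators cleared. No constant $\kappa$ occurs in $B$. So Hadamard's bound yields a number $D$ of polynomial size, which we now fix.

The *exponent* of the constant $\gamma_k^{-1}$ is $\ell_k$, and that of $2^{c_k}h_k$ is $c_k$. Call a ratio constraint *large* if its exponent exceeds $\lceil\log_2(D+1)\rceil/\delta$, and *small* otherwise. Small constraints have constants of polynomial size. Large ones have $\kappa\ge D$, because $g^{1/\delta}\ge2$.

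**Theorem 5.2.** *In polynomial time, one can either compute a refutation or determine that a $D$-sketch exists.*

*Proof.* Let $\mathcal V'\subseteq\mathcal V$ consist of the basic forms and the forms of the small constraints. For $Z\subseteq\mathcal V'$, let $\Pi(Z)$ be the polyhedron defined by (3), $a_K=m_{\rm tgt}$, $v\ge0$ for $v\in\mathcal V'$, and $v=0$ for $v\in Z$. Starting from $Z=\emptyset$, repeatedly apply the first possible case below.

1. If $\Pi(Z)$ is empty, Farkas' lemma gives an exclusion with $\beta<0$. Output the refutation.
2. If some $v\in\mathcal V'\setminus Z$ vanishes on all of $\Pi(Z)$, duality gives an exclusion with $\lambda_v>0$ and $\beta=0$. Add $v$ to $Z$.
3. If the implication, siphon or trap rule yields a new form, add it to $Z$.

The first two cases are linear programs of polynomial size. For the third, it suffices to inspect the ratio constraints, and the largest siphon and trap within the relevant sets of places. There are at most $|\mathcal V'|+1$ rounds, so the procedure takes polynomial time.

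Suppose that no case applies. By convexity, $\Pi(Z)$ has a point at which every form of $\mathcal V'\setminus Z$ is positive. Since case 3 fails, this point satisfies item 3 of Definition 3.2, and $v'=0$ implies $v=0$ for every ratio constraint $v\le\kappa v'$.

Apply Lemma 5.1 to this point, with $\xi_0=1$, and rescale the result so that $\xi'_0=1$. Supports are unchanged, and all nonzero basic forms now lie in $[1/D,D]$. Small constraints hold up to a factor $g^2$, since $\kappa\ge1$. Large constraints hold since $v\le Dv'\le\kappa v'$. So we have a $D$-sketch. ∎

*Proof of Theorem 1.1, except for checking.* If $\delta w<\tau(D)$, then $n\le Kw<K\tau(D)/\delta$ is polynomially bounded. We then solve the linear program of Proposition 2.3, and obtain either an explicit certificate or $\operatorname{dist}\le n$. Otherwise, we apply Theorem 5.2. A refutation gives outcome (a) by Theorem 4.3, and a sketch gives outcome (b) by Theorem 3.3. ∎

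**Corollary 5.3.** *If $m_{\rm tgt}$ is reachable from $m_{\rm src}$, then one can compute an integer $n$ with $n\le\operatorname{dist}\le(1+\varepsilon)n$ in time polynomial in the input size and $1/\varepsilon$. It satisfies $n\le\operatorname{len}\le(1+\varepsilon)\min(|T|,2|P|)\,n$.*

*Proof.* Assume $m_{\rm src}\ne m_{\rm tgt}$. Maintain integers $n_0<n_1$ with $n_0<\operatorname{dist}\le(1+\varepsilon)n_1$, starting from $0$ and the bound of Corollary 2.6. Theorem 1.1, applied to the midpoint, lets us replace one of them by the midpoint. When $n_1=n_0+1$, output $n_1$. The last claim follows from (1). ∎

**Remark 5.4.** Unlike $\operatorname{dist}$, the length $\operatorname{len}$ has no polynomial-time constant-factor approximation unless P = NP. For every $c>1$, it is NP-hard to distinguish set systems having an exact cover with $k$ sets from those in which every cover has at least $ck$ sets (see [ABSS97]). Take one place per element, and one transition per set, producing a token in each of its elements. Let $m_{\rm src}=0$, and let $m_{\rm tgt}$ have one token per place. Then $\operatorname{len}\le k$ in the first case, and $\operatorname{len}\ge ck$ in the second.

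## 6. Checking certificates is in NC

The following theorem completes the proof of Theorem 1.1.

**Theorem 6.1.** *Given $\mathcal N$, $m_{\rm src}$, $m_{\rm tgt}$, $n$ and a purported refutation or explicit certificate, its validity can be tested in NC.*

*Proof.* Comparison, division, iterated addition and iterated multiplication of rationals are in NC. This settles explicit certificates, which only have to satisfy a list of inequalities.

For a refutation, we check the recurrence for the listed $\ell_k$ at all indices in parallel, and compute all $\rho_k$, $c_k$ and $h_k$. If a correct constant $\kappa$ is written with $L$ bits, then its exponent is $O(L/\delta)$. So we reject if the exponent is larger, and otherwise verify $\kappa$ by an iterated product.

The sets $Z_r$ can be read off the list $v_1,\dots,v_{R-1}$, so all rounds can be checked in parallel. For an exclusion, we substitute $a_j=m_{\rm src}+F\sum_{l<j}X_l$ and $u_{j,k}=a_j+Fz_{j,k}$ in (5), and compare coefficients. The other three rules only involve membership and inclusion tests. ∎

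## 7. Hardness of exact bounds

We now show that the slack in Theorem 1.1 is needed. The *staircase problem* asks, given integer matrices $B,B'$ with $d$ columns, integer vectors $c,c'$ and $n\ge1$ in binary, whether there are $v_1,\dots,v_n\in[0,1]^d$ with
$$Bv_1=c,\qquad B'v_i=Bv_{i+1}\ \ (1\le i<n),\qquad B'v_n=c'.$$
It is a normal form of the iterated feasibility problem shown EXPTIME-complete in [BFLP]. For completeness, the appendix derives the following lemma from [BKNPS19].

**Lemma 7.1.** *The staircase problem is EXPTIME-hard.*

**Theorem 7.2.** *Deciding whether $\operatorname{dist}(m_{\rm src},m_{\rm tgt})\le n$, with $n$ and the arc weights in binary, is EXPTIME-complete.*

*Proof.* The upper bound follows from the linear program of Proposition 2.3. For the lower bound, take a staircase instance, and let $M$ bound the absolute values of the entries of $B,B',c,c'$.

For each column $j$, create transitions $t_j$ and $\bar t_j$, and two places. The first place holds one token in the source and in the target, and both transitions consume and return this token. The second is empty in the source and holds $n$ tokens in the target, and both transitions add one token to it. In a run of $n$ steps to the target, every step $x$ must therefore satisfy $x(t_j)+x(\bar t_j)=1$. Such a step encodes the vector $v\in[0,1]^d$ with $v(j)=x(t_j)$.

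For each row $e$, create two places $p_e^\pm$. They hold $dM\pm c(e)$ tokens in the source, and $dM\pm c'(e)$ in the target. Transition $t_j$ consumes $M\pm B(e,j)$ tokens from $p_e^\pm$ and produces $M\pm B'(e,j)$. Transition $\bar t_j$ consumes and produces $M$.

The step encoding $v$ consumes $dM\pm(Bv)(e)$ tokens from $p_e^\pm$. If these places hold $dM\pm b$ tokens, they allow the step iff $(Bv)(e)=b$, and they then hold $dM\pm(B'v)(e)$ afterwards. So the runs of $n$ steps from source to target encode exactly the solutions of the instance. ∎

**Corollary 7.3.** *No algorithm as in Theorem 1.1 runs in time polynomial in the input size and $\log(1/\varepsilon)$. Unless NP = EXPTIME, no sound system of polynomial-size certificates, checkable in polynomial time, proves all true statements $\operatorname{dist}>n$.*

*Proof.* With $\varepsilon=1/(n+1)$, such an algorithm would decide $\operatorname{dist}\le n$ in polynomial time, but P ≠ EXPTIME. Such certificates would put an EXPTIME-complete problem in NP. ∎

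## 8. Conclusion

In continuous Petri nets, lower bounds on the number of steps can be certified much like unreachability, as long as one gives up a factor $1+\varepsilon$. The certificates again combine exclusion arguments, siphons and traps, now with coefficients that vary over time. They yield a fully polynomial-time approximation scheme for a quantity whose exact threshold problem is EXPTIME-complete.

We have not optimized the dependence on $\varepsilon$. Our timed separators are linear in the marking but not in time, and we do not know whether formulas of linear arithmetic over both would be equally succinct. For firing sequences, the best approximation factor lies somewhere between the bounds of Remark 5.4 and Corollary 5.3.

## Appendix A. Missing proofs

*Proof of Lemma 3.1.*

(1) The case $k=0$ is trivial. Let $\rho=\rho_k>0$. Since $\ell_k/w\le1$, Bernoulli's inequality gives $(1-\delta)^{\ell_k/w}\le1-\rho$. Hence
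$$(1+\rho)^w\le(1-\rho)^{-w}\le g^{\ell_k}.$$
Summing geometric series gives
$$\mu_k(i)-\rho H_k(i)=\frac{\rho}{(1+\rho)^w-1}\quad(k<0),\qquad \mu_k(i)-\rho(1-H_k(i))=\frac{\rho}{(1-\rho)^{-w}-1}\quad(k>0).$$
Both right-hand sides are at least $\gamma_k$.

(2) We have $q_k-q_{k+1}=\delta d_k/w$ and $q_{k+1}\ge1/g$. So
$$E:=(q_k/q_{k+1})^w\le e^{g\delta d_k}\le2^{c_k},\qquad 1-1/E\le\min(1,2\delta d_k).$$
The quotient $\mu_{k+1}(i)/\mu_k(i)$ increases with $i$, which implies $H_k\le H_{k+1}$. It varies by a factor of at most $E$, and both distributions sum to $1$. So it lies in $[1/E,E]$.

Let $\rho=\min(\rho_k,\rho_{k+1})$, with $1/0=\infty$. If $k<0$, then $\mu_{k+1}$ is nonincreasing, and item 1 gives
$$H_{k+1}(i)-H_k(i)\le(1-1/E)H_{k+1}(i)\le(1-1/E)\min(w,1/\rho)\,\mu_{k+1}(i).$$
If $k\ge0$, then $\mu_k$ is nondecreasing, and likewise
$$H_{k+1}(i)-H_k(i)\le(1-1/E)(1-H_k(i))\le(1-1/E)\min(w,1/\rho)\,\mu_k(i).$$
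Either $d_k=1$, or $d_k\le\delta\min(\ell_k,\ell_{k+1})=\rho w$. In both cases $\min(w,1/\rho)\le w/d_k$. It remains to note that $\min(1,2\delta d_k)\,w/d_k\le h_k$.

(3) Let $\Phi(\lambda)=\int_0^1e^{\lambda s}\,ds$, which equals $(e^\lambda-1)/\lambda$ for $\lambda\neq0$. It is increasing, and $\Phi(\lambda+\ln g)\le g\,\Phi(\lambda)$. Put $\rho=\rho_{k'}$. From $\ln g\le g\delta$ and $\ell_k\le g\ell_{k'}+1$, we get $\ell_k\ln g\le g^2w\rho+\ln g$. Hence
$$1/\gamma_k\le gw\,\Phi(\ell_k\ln g)\le g^2w\,\Phi(g^2w\rho).$$
On the other hand, $1+\rho\ge e^{\rho/g}$ because $0\le\rho\le\delta$. Therefore
$$\sum_{l<W}(1+\rho)^l\ \ge\ \frac Wg\,\Phi\Big(\frac{W\rho}g\Big)\ \ge\ g^4w\,\Phi(g^2w\rho)\ \ge\ g^2/\gamma_k.\qquad∎$$

*Proof of Lemma 7.1.* Consider a Markov decision process with rational transition probabilities $\pi(s,a,s')$ and a goal state $s_*$. Let $p_0$ be the indicator function of $s_*$, and let
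$$p_{i+1}(s)=\max_a\sum_{s'}\pi(s,a,s')\,p_i(s').$$
Given $s_0$, $a_0$ and $n$ in binary, it is EXPTIME-hard to decide whether $a_0$ attains the maximum defining $p_n(s_0)$ [BKNPS19, Proposition 6 and Theorems 4, 5 and 7]. Add a copy $s_1$ of $s_0$ in which every action behaves like $a_0$. The question becomes whether $p_n(s_1)\ge p_n(s_0)$.

For $i\in[0..n]$, take vectors $\xi_i=(\omega_i,V_i,b_i)$ with entries in $[0,1]$, subject to the following constraints.

- *Initial:* $\sum_a\omega_0(s,a)$ is $1$ for $s=s_1$ and $0$ otherwise, and $V_0(s_0)\le b_0$.
- *Consecutive:* $\sum_a\omega_{i+1}(s',a)=\sum_{s,a}\omega_i(s,a)\pi(s,a,s')$ for all $s'$; $V_i(s)\ge\sum_{s'}\pi(s,a,s')V_{i+1}(s')$ for all $s,a$; and $b_{i+1}=b_i$.
- *Final:* $V_n(s_*)=1$ and $\sum_a\omega_n(s_*,a)\ge b_n$.

Ignore the constraints on $b$ for a moment. The $\omega_i$ are the state-action distributions of a policy started in $s_1$, so the largest value of $\sum_a\omega_n(s_*,a)$ is $p_n(s_1)$. The least value of $V_0(s_0)$ is $p_n(s_0)$. Hence the whole system is feasible iff $p_n(s_1)\ge p_n(s_0)$.

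We now put it in staircase form. For $i\in[1..n]$, the vector $v_i$ contains copies $\xi^{\rm old},\xi^{\rm new}$ of $\xi_{i-1},\xi_i$, two more vectors $\xi^{\rm in},\xi^{\rm out}$, and scalars $o,f,l$. Describing rows by tuples $(Bv,B'v,c,c')$, we use:

- $(o,o,1,1)$, which makes $o$ the constant $1$;
- $(f,0,1,0)$, which makes $f$ the indicator of $i=1$;
- $(0,l,0,1)$, which makes $l$ the indicator of $i=n$;
- $(\xi^{\rm in},\xi^{\rm out},0,0)$, which passes a vector from each index to the next.

A row $(Ev,0,0,0)$ imposes the linear equation $Ev_i=0$ at every index. Using $o$ and suitably scaled slack coordinates, we can thus impose any affine inequality at every index. We impose $|\xi^{\rm in}-\xi^{\rm old}|\le f$ and $|\xi^{\rm out}-\xi^{\rm new}|\le l$ coordinatewise, together with the consecutive constraints on $(\xi^{\rm old},\xi^{\rm new})$. We also impose the initial constraints on $\xi^{\rm old}$, relaxed by $M(1-f)$, and the final constraints on $\xi^{\rm new}$, relaxed by $M(1-l)$. Here $M$ is large enough to make a relaxed constraint vacuous on the unit cube. Clearing denominators gives an equivalent staircase instance of polynomial size. ∎
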